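# Sharp orders for the simulation of discrete relaxed controls by time-sliced classical controls

Claude

*Autonomous unpublished manuscript*

We study how accurately a blockwise constant relaxed control of a semilinear heat equation can be simulated by a classical control having at most $k$ time slices in each space-time block. The control set is finite, the nonlinearity is $C^2$ and nondegenerate in the control, and the domain is a convex polyhedron in $\mathbf R^d$. The mesh is quasi-uniform, of size $h$, with a small uniform time step $\tau\ge kh^2$. We determine the exact worst-case order of the state error in the maximum norm. For $d=1$ it is $h\tau^{1/2}$ with one or two slices, and $h^{4/3}(\tau/k)^{1/3}$ with three or more. It is $h^2(1+\log(\tau/(kh^2)))$ for $d=2$, and $h^2$ for $d\ge3$. The lower bounds allow arbitrary switching times, and the upper bounds are attained by two finite algorithms. For $d\ne2$, the same orders hold in every $L^p$ norm.

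Keywords: Semilinear parabolic systems, relaxed controls, simulating controls, rounding, lower bounds

## 1. Introduction

A relaxed control has to be replaced by a rapidly oscillating classical one before it can be applied (see Warga, 1972; Roubíček, 1997). Chryssoverghi, Coletsos and Kokkinis (1999) compute Gamkrelidze controls which are constant on the blocks of a space-time mesh. They then cut each block, in time only, into a bounded number of slices, one for each atom. Their Theorem 6.1 states that the resulting classical controls have the same limit as the relaxed ones. It gives no rate. If the slices are stacked in the same order in all blocks, the state error is in general no smaller than a multiple of the time step $\tau$ (see the remark in Section 6).

The closest quantitative results come from mixed-integer optimal control. Sum-up rounding gives an error $O(\tau)$ for ordinary differential equations and semilinear evolution equations (Sager et al., 2012; Hante and Sager, 2013). There are variants which respect the support of the relaxed control (Kirches et al., 2020), and bounds for time-dependent controls with few switchings (Sager and Zeile, 2021). For distributed controls, convergence is proved by Manns and Kirches (2020), and rates of at most first order in the mesh size by Kirches et al. (2021). Higher orders are known in one-bit quantization, for signals that stay away from the extreme values (Daubechies and DeVore, 2003). Optimal relaxed controls need not do so.

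We ask here for the best accuracy that any slicing can give. We allow $k$ slices per block, with arbitrary values and switching times, and suppose that $\sigma:=\tau/k\ge h^2$. A sliced control is called *subordinate* if it uses in each block only the atoms of that block, as those of Chryssoverghi et al. (1999) do. For a semilinear heat equation with a finite control set, under the assumptions of Sections 2 and 3, the exact worst-case orders in the maximum norm are as follows.

| | subordinate controls | all sliced controls |
|---|---|---|
| $d=1$, $k\le2$ | $h\sigma^{1/2}$ | $h\sigma^{1/2}$ |
| $d=1$, $k\ge3$ | $h\sigma^{1/2}$ | $h^{4/3}\sigma^{1/3}$ |
| $d=2$ | $h^2(1+\log(\sigma/h^2))$ | $h^2(1+\log(\sigma/h^2))$ |
| $d\ge3$ | $h^2$ | $h^2$ |

To our knowledge, these orders have not been determined before. They have the following consequences:

(i) for $\tau=h$ and fixed $k\ge3$, the error can be reduced to order $h^{5/3}$, $h^2|\log h|$ and $h^2$, for $d=1$, $d=2$ and $d\ge3$ respectively, and no further;

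(ii) for $d=1$, a second slice does not improve the order, whereas a third one does, but only if values outside the support of the relaxed control are used;

(iii) for $d\ge2$, no bounded number of slices improves on the order attainable without slicing, and for $d\ge3$ this remains true up to $k=\tau/h^2$;

(iv) for $\tau\le h$, one smooth relaxed control, independent of the mesh, forces the lower bounds in the last column.

## 2. The continuous control system

Let $\Omega\subset\mathbf R^d$ be a bounded convex polyhedron, $Q:=\Omega\times(0,T)$, and $U:=\{u_0,\dots,u_\rho\}$ with $\rho\ge1$. The set $R$ of relaxed controls consists of the measures
$$r(x,t)=\sum_{\mu=0}^\rho\beta^\mu(x,t)\,\delta_{u_\mu},\qquad \beta^\mu\ge0\text{ measurable},\quad\sum_\mu\beta^\mu=1 .$$
A classical control $w:Q\to U$ is identified with the relaxed control whose weights are the indicators $\chi^\mu$ of the sets $\{w=u_\mu\}$. We write $f(x,t,y,r):=\sum_\mu\beta^\mu f(x,t,y,u_\mu)$, and similarly for other functions. The state $y_r$ is the weak solution of
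$$y_t-\Delta y=f(x,t,y,r)\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y^0. \tag{1}$$
The cost and constraint functionals are
$$J_m(r):=\int_Qg_m(x,t,y_r,r)\,dx\,dt,\qquad0\le m\le q .$$

We always assume:

**(H1)** For each $u\in U$, the functions $f(\cdot,u)$ and $g_m(\cdot,u)$ are $C^2$ on $\mathbf R^d\times[0,T]\times\mathbf R$, and $|f_y|\le L$. Moreover, $y^0\in H_0^1(\Omega)$ and $\Delta y^0\in L^\infty(\Omega)$.

For the lower bounds only, we also assume:

**(H2)** There is a point $x_0\in\Omega$ at which $u\mapsto f(x_0,0,y^0(x_0),u)$ has a unique minimizer, which we label $u_0$.

The simplest example is $f=u$, $U=\{0,1\}$. We denote by $\|\cdot\|_p$ the norm of $L^p(Q)$. The positive constants $c,C$ may depend on the above data and on the constant $\kappa$ of Section 3. They never depend on $h$, $\tau$, $k$ or the controls.

We shall use three known results.

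(a) If $v_t-\Delta v=F\in L^p(Q)$, $1<p<\infty$, with zero initial and boundary values, then $\|v_t\|_p+\|\Delta v\|_p\le C_p\|F\|_p$ (Lamberton, 1987).

(b) The Dirichlet Green function of the convex domain $\Omega$ satisfies $|\nabla_xG(x,\xi)|\le C|x-\xi|^{1-d}$ (Fromm, 1993; the case $d=1$ is elementary).

(c) Let $\zeta$ be a weak solution of $\zeta_t-\Delta\zeta=a\zeta+F_0+\operatorname{div}F_1$ in $Q$, with $|a|\le L$ and $|\zeta|\le M$ on the parabolic boundary. If $p>d+2$, then $\|\zeta\|_\infty\le C_p(M+\|F_0\|_p+\|F_1\|_p)$ (Ladyzhenskaya et al., 1968, Chapter III, §7).

Set $\phi_\mu(x,t):=f(x,t,y_r(x,t),u_\mu)$.

**LEMMA 2.1** *For every $r\in R$ and $1<p<\infty$, we have $|y_r(x,t)-y^0(x)|\le Ct$ and*
$$\|\phi_\mu\|_\infty+\|\partial_t\phi_\mu\|_p+\|\nabla\phi_\mu\|_p+\|\Delta\phi_\mu\|_p\le C_p .$$
*The same bound holds with $g_m$ in place of $f$ in the definition of $\phi_\mu$.*

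**Proof:** The function $y^0$ is bounded and $|f|\le C+L|y|$ for $(x,t)\in Q$. Hence $\|y_r\|_\infty\le C$ by comparison. Thus $y_r-y^0$ solves the heat equation with zero data and a uniformly bounded right-hand side, which gives the first assertion.

By (a), $\partial_ty_r$ and $\Delta y_r$ are bounded in $L^p(Q)$ for every finite $p$. By (b) and Young's inequality, so is $\nabla y_r$. The result follows from the chain rule, which gives in particular
$$\Delta\phi_\mu=\Delta_xf+2\nabla_xf_y\cdot\nabla y_r+f_{yy}|\nabla y_r|^2+f_y\Delta y_r .\qquad■$$

Given $r\in R$ and a classical control $w$, set $e^\mu:=\chi^\mu-\beta^\mu$, extended by zero for $x\notin\Omega$. Then $\sum_\mu e^\mu=0$. The error $z:=y_w-y_r$ satisfies
$$z_t-\Delta z=az+F,\qquad F:=\sum_\mu\phi_\mu e^\mu,\qquad|a|\le L, \tag{2}$$
where $az=f(x,t,y_w,w)-f(x,t,y_r,w)$. Let $P_t$ be the heat semigroup on the whole space $\mathbf R^d$, and define
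$$V^\mu(t):=\int_0^tP_{t-t'}\,e^\mu(t')\,dt' .$$

**LEMMA 2.2** *If $|V^\mu|\le M$ on $\mathbf R^d\times[0,T]$ for every $\mu$, then*
$$\mathcal D(w,r):=\|y_w-y_r\|_\infty+\sum_{m=0}^q|J_m(w)-J_m(r)|\le CM .$$

**Proof:** Omitting the index $\mu$, we have
$$(\partial_t-\Delta)(\phi V)=\phi e+V(\phi_t+\Delta\phi)-2\operatorname{div}(V\nabla\phi).$$
Hence $\zeta:=z-\sum_\mu\phi_\mu V^\mu$ satisfies
$$\zeta_t-\Delta\zeta=a\zeta+\sum_\mu V^\mu(a\phi_\mu-\partial_t\phi_\mu-\Delta\phi_\mu)+2\operatorname{div}\sum_\mu V^\mu\nabla\phi_\mu ,$$
and $|\zeta|\le CM$ on the parabolic boundary. By (c) and Lemma 2.1, $\|\zeta\|_\infty\le CM$. Therefore $\|z\|_\infty\le CM$.

The states being bounded, it remains to estimate the integrals $\int_Qg_m(x,t,y_r,u_\mu)e^\mu$. On $Q$, write $g_m(x,t,y_r,u_\mu)=\gamma^0+\gamma^1$. Here $\gamma^0$ is $g_m(x,t,0,u_\mu)$ multiplied by a smooth compactly supported function of $x$ which equals 1 on $\Omega$. Then
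$$\int_Q\gamma^0e=\int_{\mathbf R^d}\gamma^0(T)V(T)-\int_0^T\!\!\int_{\mathbf R^d}(\gamma^0_t+\Delta\gamma^0)V=O(M).$$

Let $\widetilde V$ solve the heat equation in $Q$ with source $e$ and zero data. The maximum principle applied to $V-\widetilde V$ gives $|\widetilde V|\le2M$. Since $\gamma^1$ and $\widetilde V$ both vanish on $\partial\Omega$, Lemma 2.1 yields
$$\int_Q\gamma^1e=\int_\Omega\gamma^1(T)\widetilde V(T)-\int_Q(\gamma^1_t+\Delta\gamma^1)\widetilde V=O(M).\qquad■$$

## 3. Discretizations

Let $\{S_i\}$ be a triangulation of $\overline\Omega$ into closed simplices with
$$\operatorname{diam}S_i\le h,\qquad|S_i|\ge\kappa h^d,$$
where $\kappa\in(0,1]$ is fixed. Let $\tau:=T/N$ and $I_j:=(j\tau,(j+1)\tau)$, $0\le j<N$. We denote by $R_{h\tau}$ the set of relaxed controls which are constant on the interior of each block $S_i\times I_j$.

A classical control belongs to $W_k$ if, for every $i,j$, the interval $I_j$ can be divided into at most $k$ intervals $I'$ such that the control is constant on the interior of each $S_i\times I'$. The division may depend on $i$ and $j$. The subset $W_k(r)$ of controls *subordinate* to $r$ is defined by the condition that $\beta^\mu>0$ a.e. on $\{w=u_\mu\}$, for every $\mu$. The simulating controls of Chryssoverghi et al. (1999) belong to $W_{\rho+1}(r)$.

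The quantities to be determined are
$$E_{k,p}:=\sup_{r\in R_{h\tau}}\ \inf_{w\in W_k}\|y_w-y_r\|_p,\qquad \widehat E_{k,p}:=\sup_{r\in R_{h\tau}}\ \inf_{w\in W_k(r)}\|y_w-y_r\|_p .$$
Throughout, we suppose that
$$\sigma:=\tau/k\ge h^2. \tag{3}$$
We set
$$\widehat\Psi:=\begin{cases}h\sigma^{1/2},&d=1,\\ h^2(1+\log(\sigma/h^2)),&d=2,\\ h^2,&d\ge3,\end{cases}\qquad\quad \Psi:=\begin{cases}h^{4/3}\sigma^{1/3},&d=1\text{ and }k\ge3,\\ \widehat\Psi,&\text{otherwise.}\end{cases}$$

For $s>0$, define on $\mathbf R^d$ the resolvent
$$K_s:=(1-s\Delta)^{-1}=s^{-1}\int_0^\infty\exp(-t/s)P_t\,dt .$$
It is the convolution with a positive even kernel of integral 1.

**LEMMA 3.1** *The number $\Gamma:=\max_i\sup_x\sigma(K_\sigma1_{S_i})(x)$ satisfies $0<\Gamma\le C\widehat\Psi$.*

**Proof:** Since $0<P_t1_{S_i}\le\min(1,Ch^dt^{-d/2})$, we have
$$0<\Gamma\le h^2+Ch^d\int_{h^2}^\infty\exp(-t/\sigma)\,t^{-d/2}dt\le C\widehat\Psi.\qquad■$$

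Now let $\tau/s$ be an integer, and suppose that $e^\mu(\cdot,t)=e^\mu_l$ on each *substep* $(ls,(l+1)s)$. Define the discrete potentials by
$$v_0^\mu:=0,\qquad v_{l+1}^\mu:=K_s(v_l^\mu+se_l^\mu). \tag{4}$$
They belong to $W^{2,p}(\mathbf R^d)$ for $1<p<\infty$. In particular, they are $C^1$ and vanish at infinity. Moreover, $\sum_\mu v_l^\mu=0$.

**LEMMA 3.2** *(Stability) If $|v_l^\mu|\le M$ for all $\mu$ and $0\le l\le T/s$, then $\mathcal D(w,r)\le CM$, with $C$ independent of $s$.*

**Proof:** By Lemma 2.2, it suffices to show that $|V^\mu|\le CM$ with $C$ depending only on $d$. We omit $\mu$ and rescale so that $s=1$. Then $e_l=(1-\Delta)v_{l+1}-v_l$.

Fix $t\in[n,n+1]$ and put $G(t'):=P_{t-t'}$, so that $G'=-\Delta G$. In the operator norm of $L^\infty(\mathbf R^d)$, we have $\|G\|\le1$ and $\|G''(t')\|\le C(t-t')^{-2}$. Now
$$V(t)=\sum_{l=0}^n\int_l^{\min(l+1,t)}\big[(G+G')(t')\,v_{l+1}-G(t')\,v_l\big]\,dt' .$$
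For $1\le l\le n-2$, the operator acting on $v_l$ in this sum is
$$\int_{l-1}^l\big[G(t')+G'(t')-G(t'+1)\big]\,dt' .$$
By Taylor's formula, its norm is at most $C(n-l-1)^{-2}$, and these bounds have a bounded sum. Each of the at most three remaining operators has norm at most 4, because an integral of $G'$ is a difference of two contractions. ■

## 4. Simulation by subordinate controls

The first algorithm uses $k$ slices of equal length $s=\sigma$. On each substep it decreases an electrostatic energy, an idea also used in halftoning (see Schmaltz et al., 2010). Combining minimal energy with the maximum principle is classical in potential theory (see Landkof, 1972). The sums over subsets of atoms in the proof are modelled on the analysis of the carpool problem (see Coppersmith et al., 2011).

We write $\langle v\rangle_S$ for the mean of $v$ over $S$. Let $r\in R_{h\tau}$.

**Algorithm A**

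*Step 1.* Set $l:=0$ and $v_0^\mu:=0$.

*Step 2.* On substep $l$, assign to each simplex any atom having positive weight there.

*Step 3.* Compute $v_{l+1}^\mu$ by (4). If some simplex $S$, carrying $u_\mu$, has an atom $u_\nu$ of positive weight with $\langle v_{l+1}^\mu-v_{l+1}^\nu\rangle_S>\Gamma$, assign $u_\nu$ to $S$ and repeat Step 3.

*Step 4.* Set $l:=l+1$. If $l\sigma<T$, go to Step 2.

**THEOREM 4.1** *Under (H1) and (3), Algorithm A terminates and yields a control $w\in W_k(r)$ with $\mathcal D(w,r)\le C\widehat\Psi$.*

**Proof:** Consider the energy
$$\sum_\mu\int_{\mathbf R^d}(v_l^\mu+\sigma e_l^\mu)\,K_\sigma(v_l^\mu+\sigma e_l^\mu)\,dx .$$
A reassignment in Step 3 changes it by
$$-2\sigma\int_S(v_{l+1}^\mu-v_{l+1}^\nu)+2\sigma^2\int_SK_\sigma1_S\le2\sigma|S|\big(\Gamma-\langle v_{l+1}^\mu-v_{l+1}^\nu\rangle_S\big)<0 .$$
There are finitely many assignments, so the algorithm terminates. Clearly $w\in W_k(r)$.

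For $Z\subset\{0,\dots,\rho\}$, write $v^Z:=\sum_{\mu\in Z}v^\mu$ and $e^Z:=\sum_{\mu\in Z}e^\mu$. Set
$$b(n):=n(\rho+1-n),\qquad C_1:=2^d/\kappa,\qquad\lambda:=\Gamma+C_1h^2 .$$
We prove by induction on $l$ that
$$v_l^Z\le\lambda\,b(|Z|)\quad\text{on }\mathbf R^d,\ \text{for every }Z. \tag{5}$$
This is clear for $l=0$. Suppose that it holds for $l$, but that
$$\delta:=\max_Z\,\sup_x\big[v_{l+1}^Z(x)-\lambda b(|Z|)\big]>0 .$$
Since the potentials vanish at infinity, $\delta$ is attained at some $(Z,\bar x)$. Put $M:=v_{l+1}^Z(\bar x)$ and $\omega:=M-v_{l+1}^Z$. Then $\omega\ge0$ and $\omega(\bar x)=0$. By (4) and (5),
$$\sigma\Delta\omega=\omega+(v_l^Z-M)+\sigma e_l^Z\le\omega-\delta+\sigma e_l^Z. \tag{6}$$

If $e_l^Z\le0$ a.e. near $\bar x$, then $\sigma\Delta\omega\le-\delta/2$ near $\bar x$. The means of $\omega$ over small spheres centred at $\bar x$ would then be negative, which is impossible. Hence $\bar x$ belongs to a simplex $S$ in whose interior $e_l^Z>0$. This means that $S$ carries an atom $u_\mu$ with $\mu\in Z$, and has an atom $u_\nu$ of positive weight with $\nu\notin Z$.

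Let $\omega^*$ be the largest mean of $\omega$ over the spheres of centre $\bar x$ and radius at most $h$. By (6), $\Delta\omega\le1+\omega/\sigma$. Radial integration, with $\omega(\bar x)=0$, gives
$$\omega^*\le(1+\omega^*/\sigma)\,h^2/(2d).$$
By (3), $\omega^*\le h^2$. Since $\omega\ge0$ and $S$ lies in the ball of centre $\bar x$ and radius $h$, we get $\langle\omega\rangle_S\le C_1h^2$. The stopping rule of Step 3 now gives
$$\big\langle v_{l+1}^{Z\cup\{\nu\}}+v_{l+1}^{Z\setminus\{\mu\}}\big\rangle_S=2\langle v_{l+1}^Z\rangle_S-\langle v_{l+1}^\mu-v_{l+1}^\nu\rangle_S\ge2M-2C_1h^2-\Gamma>2M-2\lambda .$$
On the other hand, by the definition of $\delta$, the left-hand side is at most
$$2\delta+\lambda\big[b(|Z|+1)+b(|Z|-1)\big]=2\delta+2\lambda b(|Z|)-2\lambda=2M-2\lambda .$$
This contradiction proves (5).

Taking for $Z$ a singleton and its complement, we obtain $|v_l^\mu|\le\rho\lambda$. The result follows from Lemmas 3.1 and 3.2. ■

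## 5. Simulation with three or more slices in one dimension

Let now $d=1$ and $k\ge3$. We call the intervals $S_i$ *cells*. The idea is to correct the error on substeps much shorter than $\sigma$. No single cell may switch that often, so neighbouring cells take turns.

Define the constants
$$n_0:=\Big\lceil\frac{\rho+1}\kappa\Big\rceil,\qquad n_1:=\Big\lceil\frac{\rho+\rho n_0+1}\kappa\Big\rceil,\qquad A:=\rho+\rho n_0+n_1,\qquad\eta:=\min\Big(\frac1{2A},\frac{|\Omega|}{\sqrt T}\Big),$$
and the integers
$$n:=\Big\lfloor\Big(\frac{\eta\sqrt\sigma}{2(\rho+1)n_1h}\Big)^{2/3}\Big\rfloor,\qquad k':=\Big\lfloor\frac{k-1}2\Big\rfloor\ge\frac k4 .$$
Suppose for the moment that $n\ge1$, and set
$$B:=(\rho+1)n_1n,\qquad s:=\tau/(k'n).$$
Then
$$\sigma/n\le s\le4\sigma/n,\qquad2Bh\le\eta\sqrt s\le|\Omega|. \tag{7}$$
In particular, there are at least $B$ cells. We can therefore divide $\overline\Omega$ into intervals $X=[x_-,x_+]$, each consisting of between $B$ and $2B$ cells. They satisfy
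$$\kappa Bh\le|X|\le\eta\sqrt s. \tag{8}$$

Let $r\in R_{h\tau}$. The following steps are carried out on each $I_j$ in turn, simultaneously for all the intervals $X$.

**Algorithm B**

*Step 1.* (Sum-up rounding in space.) Go through the cells $[x',x'']$ of $X$ from left to right. Assign to each an atom $u_\mu$ which maximizes $\int_{x_-}^{x''}\beta^\mu-\int_{x_-}^{x'}\chi^\mu$.

*Step 2.* Let $u_{\mu^*}$ be an atom occupying the largest number of cells of $X$. This number is at least $n_1n$. Among these cells, choose $n$ disjoint *teams* of $n_1$ cells each.

*Step 3.* For each $\mu\ne\mu^*$, give the value $u_{\mu^*}$ to $n_0$ of the cells carrying $u_\mu$, or to all of them if there are fewer. Call the result the *base assignment*.

*Step 4.* Go through the $k'n$ substeps of $I_j$, selecting the teams cyclically. On substep $l$, choose an index $\nu$ which minimizes $\int_Xv_l^\nu$. Give the value $u_\nu$ to the selected team, and the base values to the other cells of $X$. When this has been done for all $X$, compute $v_{l+1}^\mu$ by (4).

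**LEMMA 5.1** *On every substep and every $X$, we have:*

*(i) $\big|\int_{x_-}^xe_l^\mu\big|\le Ah$ for all $x\in X$ and all $\mu$;*

*(ii) if $\mu\ne\nu$, then either $e_l^\mu\le0$ on $X$, or $\int_Xe_l^\mu\le-h$.*

**Proof:** The quantities compared in Step 1 have sum $x''-x'>0$, so the largest one is positive. By induction, all the deficits $\int_{x_-}^x(\beta^\mu-\chi^\mu)$ are at least $-h$ at the nodes. Their sum is zero, so they are at most $\rho h$. They are affine between the nodes. On a given substep, Steps 3 and 4 alter at most $\rho n_0+n_1$ cells. This proves (i).

Let $\mu\notin\{\nu,\mu^*\}$. After Step 3, either $u_\mu$ is absent from $X$, or $\int_Xe_l^\mu\le\rho h-n_0\kappa h\le-h$. If $\mu=\mu^*\ne\nu$, then $\int_Xe_l^\mu\le(\rho+\rho n_0-n_1\kappa)h\le-h$. ■

**THEOREM 5.1** *Let $d=1$ and $k\ge3$, and assume (H1) and (3). For every $r\in R_{h\tau}$, there is a control $w\in W_k$ with*
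$$\mathcal D(w,r)\le Ch^{4/3}\sigma^{1/3}.$$
*It is given by Algorithm B if $n\ge1$, and by Algorithm A if $n=0$.*

**Proof:** If $n=0$, then $h^2\le\sigma\le Ch^2$, and Theorem 4.1 gives the result.

Let $n\ge1$. During $I_j$, a cell leaves its base value on at most $k'$ substeps. It therefore has at most $2k'+1\le k$ slices, and $w\in W_k$.

We prove by induction on $l$ that
$$v_l^\mu\le M:=\frac{2(A+1)s}{\kappa B}\quad\text{on }\mathbf R,\ \text{for every }\mu .$$
Fix $x\in\mathbf R$, and let $H(\xi):=\exp(-|x-\xi|/\sqrt s)/(2\sqrt s)$ be the kernel of $K_s$. By (4),
$$v_{l+1}^\mu(x)-M=\int_{\mathbf R}H\,(v_l^\mu-M+se_l^\mu)\,d\xi. \tag{9}$$
Outside $\Omega$, the integrand is nonpositive by the induction hypothesis. We show that each $X$ also contributes a nonpositive amount.

Put $H_+:=H(x_+)$. Since $|H'|\le H/\sqrt s$ and $\eta\le1/2$, (8) gives
$$H_+/2\le H\le2H_+\ \text{ on }X,\qquad\int_X|H'|\le2\eta H_+ .$$
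Integration by parts, Lemma 5.1(i) and $2\eta A\le1$ yield
$$\int_XHe_l^\mu\le H_+\Big(\int_Xe_l^\mu+h\Big). \tag{10}$$

If $\mu\ne\nu$, then $\int_XHe_l^\mu\le0$ by Lemma 5.1(ii) and (10). Since $v_l^\mu\le M$, the contribution of $X$ is nonpositive.

If $\mu=\nu$, then $\int_Xv_l^\mu\le0$, because $\nu$ minimizes integrals whose sum is zero. Using $v_l^\mu-M\le0$, (8) and (10), we obtain
$$\int_XH(v_l^\mu-M+se_l^\mu)\le H_+\big[-M|X|/2+s(A+1)h\big]\le0 .$$
Thus (9) is nonpositive, and the induction is complete.

Since $\sum_\mu v_l^\mu=0$, it follows that $|v_l^\mu|\le\rho M$. Finally, $n\ge c(\sigma/h^2)^{1/3}$, so that by (7)
$$M\le C\sigma/n^2\le Ch^{4/3}\sigma^{1/3}.$$
Lemma 3.2 concludes the proof. ■

## 6. Lower bounds

We now assume (H2) as well. By Lemma 2.1 and the continuity of $y^0$ in $\Omega$, there are a closed cube $\Omega_0\subset\Omega$, a time $t_0\in(0,T]$ and constants $c_1,c_2>0$ such that
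$$c_1\le\phi_\mu-\phi_0\le c_2\quad\text{on }Q_0:=\Omega_0\times(0,t_0),$$
for all $\mu\ge1$ and all $r\in R$. Put $\chi:=1-\chi^0$ and $\theta:=1-\beta^0$. The source in (2) is $F=\sum_{\mu\ge1}(\phi_\mu-\phi_0)e^\mu$, and hence
$$c_1\chi-c_2\theta\le F\le c_2\chi-c_1\theta\quad\text{on }Q_0. \tag{11}$$
Let $\Phi$ be smooth and compactly supported in $x\in\Omega$, of class $C^1$ in $t$, and zero at $t=T$. Equation (2) gives
$$\Big|\int_QF\Phi\Big|\le\int_Q|z|\,\big(|\Phi_t|+|\Delta\Phi|+L|\Phi|\big). \tag{12}$$

Let $h\le\ell\le1$. An *$\ell$-box* is a set $D=Y\times I'\subset Q_0$, where $Y$ is a cube of side $6\ell$ and $I'$ is an interval of length $\delta$ with
$$\frac{\kappa}{3\cdot4^d}\,\ell^2\le\delta\le\ell^2 .$$
Let $Y'$ and $Y''$ be the concentric cubes of sides $2\ell$ and $4\ell$. Every simplex meeting $Y'$ lies in $Y''$. We call $D$ *rigid* for $w$ if one of the following holds:

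**(R1)** $\chi=0$ a.e. on the product of $Y'$ and the middle third of $I'$;

**(R2)** for some simplex $S$ meeting $Y'$, we have $\chi=1$ a.e. on the product of $S$ and the first or the last third of $I'$.

For a suitable small weight $\theta$, the classical control supplies too little heat in case (R1), and too much in case (R2).

**LEMMA 6.1** *There is a constant $\varepsilon\in(0,t_0/T]$ with the following property. Let $D$ be an $\ell$-box which is rigid for $w$, and let $r\in R$ satisfy $\theta_*/2\le\theta\le\theta_*$ on $D$.*

*(i) If $\theta_*=\varepsilon(h/\ell)^d$, then $\langle|z|\rangle_D\ge ch^d\ell^{2-d}$.*

*(ii) If $d=2$ and $\theta_*=\varepsilon(h/\ell)^2\log(2\ell/h)$, then $\|z\|_\infty\ge ch^2\log(2\ell/h)$.*

**Proof:** In case (R1), let $\Phi\ge0$ be a fixed bump function, rescaled to the product set in (R1). By (11), $F\le-c_1\theta_*/2$ on its support. Since $\delta$ is comparable to $\ell^2$, (12) gives
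$$c\,\theta_*|D|\le C\ell^{-2}\int_D|z| .$$
Thus $\langle|z|\rangle_D\ge c\theta_*\ell^2$, which proves both assertions in this case.

In case (R2), write $I'=(t_1,t_1+\delta)$. Take
$$\Phi(x,t):=\alpha(x)\sin^2\big(\pi(t-t_1)/\delta\big)\ \text{ for }t\in I',\qquad\Phi:=0\ \text{ otherwise}. \tag{13}$$

For (i), let $\alpha$ be smooth and supported in $Y$, with $0\le\alpha\le1$, $\alpha=1$ on $Y''$ and $|\Delta\alpha|\le C\ell^{-2}$. By (11),
$$\int_QF\Phi\ge\delta\,(ch^d-C\theta_*\ell^d)\ge c\delta h^d/2$$
if $\varepsilon$ is small enough. The right-hand side of (12) is at most $C\delta\ell^{d-2}\langle|z|\rangle_D$, and (i) follows.

For (ii), choose $\xi\in S\cap Y'$ and take
$$\alpha(x):=\min\big\{\log(2\ell/h),\ \log^+(2\ell/|x-\xi|)\big\}.$$
This function vanishes outside $Y$ and equals $\log(2\ell/h)$ on $S$. Its integral is at most $2\pi\ell^2$, and $\Delta\alpha$ is a measure of total variation $4\pi$. By (11), for small $\varepsilon$,
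$$\int_QF\Phi\ge\delta\big(ch^2\log(2\ell/h)-C\theta_*\ell^2\big)\ge\tfrac c2\,\delta h^2\log(2\ell/h).$$
Applying (12) to mollifications of $\alpha$ and passing to the limit, we bound the same integral by $C(\ell^2+\delta)\|z\|_\infty\le C\delta\|z\|_\infty$. This proves (ii). ■

**LEMMA 6.2** *Let $\tau\le1$ and $w\in W_k$. Suppose that either*
$$h\le\ell\le(h^d\sigma)^{1/(d+2)},\qquad\text{or}\qquad k\le2\ \text{ and }\ \ell=\sqrt\tau .$$
*Let $Y\subset\Omega_0$ be a cube of side $6\ell$, and let $I_j\subset(0,t_0)$. Then at least half of the measure of $Y\times I_j$ is covered by disjoint rigid $\ell$-boxes contained in $Y\times I_j$.*

**Proof:** In the first case, $\ell^2\le\sigma\le\tau$ by (3). At most $\kappa^{-1}(4\ell/h)^d$ simplices meet $Y'$. Since $(\ell/h)^d\le\sigma/\ell^2$, they have altogether at most $4^d\kappa^{-1}\tau/\ell^2$ switching times in $I_j$.

Divide $I_j$ into $\lceil2\cdot4^d\kappa^{-1}\tau/\ell^2\rceil$ equal open intervals. Their products with $Y$ are $\ell$-boxes. At least half of the intervals contain none of these switching times, and the corresponding boxes are rigid.

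In the second case, take $I'=I_j$. If (R1) fails, then some simplex meeting $Y'$ has a slice which meets the middle third of $I_j$ and on which $\chi=1$. There are at most two slices, so this one extends to an endpoint of $I_j$. Hence (R2) holds. ■

We can now prove the main result.

**THEOREM 6.1** *Assume (H1) and (H2). There is $\tau_0>0$ such that, whenever $kh^2\le\tau\le\tau_0$,*
$$c\,\Psi\le E_{k,p}\le C\,\Psi,\qquad c\,\widehat\Psi\le\widehat E_{k,p}\le C\,\widehat\Psi .$$
*This holds for $1\le p\le\infty$ if $d\ne2$, and for $p=\infty$ if $d=2$. If $d=2$ and $p<\infty$, both quantities lie between $ch^2$ and $C\widehat\Psi$.*

**Proof:** The upper bounds follow from Theorems 4.1 and 5.1.

Choose $\tau_0\le\min(1,t_0/2)$ so small that $\Omega_0$ contains at least $c\ell^{-d}$ disjoint cubes of side $6\ell$, for every $\ell\le\sqrt{\tau_0}$. Let $\ell$ be as in Lemma 6.2, and consider the constant control
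$$r:=(1-\theta_*)\delta_{u_0}+\theta_*\delta_{u_1},$$
with $\theta_*$ as in Lemma 6.1(i). For every $w\in W_k$, Lemma 6.2 provides disjoint rigid boxes of total measure at least $c$. Summing the estimate of Lemma 6.1(i) over them, we get
$$\|y_w-y_r\|_1\ge ch^d\ell^{2-d}.$$
We make the following choices:

- for $d=1$ and $k\ge3$, the choice $\ell=(h\sigma)^{1/3}$ gives $ch^{4/3}\sigma^{1/3}$;
- for $d=1$ and $k\le2$, the choice $\ell=\sqrt\tau$ gives $ch\tau^{1/2}\ge ch\sigma^{1/2}$;
- for $d\ge2$, the choice $\ell=h$ gives $ch^2$.

By Hölder's inequality, these bounds extend to all $p$.

For $d=2$ and $p=\infty$, take $\ell=(h^2\sigma)^{1/4}$ and $\theta_*$ as in Lemma 6.1(ii). Note that $\theta_*\le\varepsilon\le1$ here too. One rigid box then gives
$$\|y_w-y_r\|_\infty\ge ch^2\log(2\ell/h)\ge c\Psi .$$

Since $\widehat E_{k,p}\ge E_{k,p}$, it remains to prove that $\widehat E_{k,1}\ge ch\sigma^{1/2}$ for $d=1$. Take $\ell=\sqrt\sigma$ and at least $c/\ell$ disjoint intervals $Y\subset\Omega_0$ of length $6\ell$. In each of them, select one cell $S$ meeting $Y'$. Let $r=\frac12(\delta_{u_0}+\delta_{u_1})$ on the selected cells, and $r=\delta_{u_0}$ elsewhere.

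Let $w\in W_k(r)$, and divide each $I_j\subset(0,t_0)$ into $2k$ equal intervals $I'$. For a given $Y$, at least half of them contain no switching time of $S$. On such a box $D=Y\times I'$, the source $F$ vanishes for $x\notin S$. For $x\in S$, it has constant sign and $|F|\ge c_1/2$. Inequality (12), with the function (13) used for Lemma 6.1(i), gives $\langle|z|\rangle_D\ge ch\ell$. These boxes have total measure at least $c$, so $\|z\|_1\ge ch\sigma^{1/2}$. ■

The controls $r$ used above depend on the mesh in general. In the maximum norm, this can be avoided when $\tau\le h$.

**THEOREM 6.2** *Assume (H1) and (H2), and let $r^*:=(1-t/T)\delta_{u_0}+(t/T)\delta_{u_1}$. If $kh^2\le\tau\le h$ and $h$ is sufficiently small, then*
$$\|y_w-y_{r^*}\|_\infty\ge c\,\Psi\quad\text{for every }w\in W_k .$$

**Proof:** Choose $\ell$ and $\theta_*$ as in the proof of the lower bound for $E_{k,\infty}$. In every case
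$$c\sqrt h\le ch/\sqrt\tau\le\theta_*\le t_0/T .$$
For small $h$, the interval $(\theta_*T/2,\theta_*T)\subset(0,t_0)$ is therefore longer than $2\tau$, and it contains some $I_j$. On this $I_j$, the weight $\theta=t/T$ lies between $\theta_*/2$ and $\theta_*$. Lemma 6.2 provides a rigid box there, and Lemma 6.1 gives the result. ■

**Remark.** Let $r=\frac12(\delta_{u_0}+\delta_{u_1})$, and stack the two slices in the same order in all blocks. Then $\chi=0$ and $F\le-c_1/2$ on $\Omega_0$ during one half of each $I_j\subset(0,t_0)$. The bump function argument for (R1), with $\ell=\sqrt\tau$, gives $\|y_w-y_r\|_1\ge c\tau$ for $\tau\le\tau_0$, however small $h$ is.

## 7. Final comments

For the semilinear heat equations considered here, Theorem 6.1 gives the best order that slicing the blocks in time can achieve when $kh^2\le\tau$. Since the lower bounds apply to $f=u$, $U=\{0,1\}$, no general rate in the simulation theorem of Chryssoverghi et al. (1999) can be better.

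Algorithms A and B depend only on the mesh and on the relaxed control, and not on $f$, $g_m$ or $y^0$. They also retain the conclusion of that simulation theorem. Indeed, the estimates for the functionals apply to every integrand $\varphi(x,t)\psi(u)$ with $\varphi$ smooth. By density, if $h\to0$ under (3) and the relaxed controls converge in the weak star topology, then the sliced controls converge to the same limit.

We have not decided whether the logarithm is needed for $d=2$ and $p<\infty$. We also do not claim that the bounds for the individual functionals are sharp. The range $\tau<kh^2$, nonuniform time steps, variable diffusion coefficients and infinite control sets are not covered.
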